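# Meta Learning for Network Recovery in High-dimensional Nonparametric Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long one must watch a diffusion $dX_t=b(X_t)\,dt+dW_t$ to learn which coordinates interact, when the form of the drift $b$ is unknown. We cut the trajectory into short windows and treat each window as a learning task. Each task is close to a Gaussian model with its own random precision matrix. The support union of these matrices is the set of pairs with $\partial_ib_j\not\equiv\partial_jb_i$, which is the skeleton of the network whenever there are no two-cycles. Pooling the tasks recovers this set without estimating the drift. If the Jacobian is $\alpha$-Hölder and the drift is bounded in mean square along the path, a time $T\in O(\varepsilon^{-4-6/\alpha}\log N)$ suffices for $N$ observed coordinates and edges of strength $\varepsilon$. No sparsity, stationarity or mixing is needed, and any number of further coordinates may be hidden. We prove a matching lower bound. If the learner injects known noise, the whole directed network is recovered at the same optimal rate. Without such an input, the direction of a single edge can require $T\in\Omega(\sqrt N)$.

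## 1 Introduction

Stochastic differential equations are a standard model for gene regulation, chemical reactions and neural activity. Coordinate $j$ acts on coordinate $i$ when the drift $b_i$ depends on $x_j$. Learning these dependencies from one trajectory is the dynamical counterpart of structure learning in graphical models.

There are three obstacles. The number of coordinates $N$ may be much larger than the observation time $T$. The drift may be nonlinear and of unknown form, so that estimating it suffers from the curse of dimensionality. Finally, the system may never reach equilibrium, and parts of it may be hidden.

For the first obstacle, Bento et al. [2] proved that $T\in O(\log N)$ suffices for a sparse, stable, linear drift under an incoherence condition. The lower bounds in [3, 4] also cover nonlinear drifts, but their upper bounds are confined to the linear case. Gaïffas and Matulewicz [5] and Ciołek et al. [6] analyzed the Lasso for sparse ergodic models of known parametric form. Jalali and Sanghavi [7] allowed a small number of hidden coordinates in a sparse linear model.

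For drifts of unknown form, Bellot et al. [8] and Manten et al. [9] gave consistent methods without optimal rates. Schwank and Drton [10] estimated a nonparametric drift when the graph is known. In the related problem of nonparametric regression with independent samples, Comminges and Dalalyan [11] proved that variable selection needs a sample size exponential in the number of relevant variables. These works leave open the optimal observation time for a nonlinear network, and whether it is subject to the same curse.

We answer both questions for drifts with a Hölder Jacobian, using an idea of Zhang, Zheng and Honorio [1]. They showed that when many tasks have random precision matrices with a common support union, one *improper* estimate from the pooled data recovers the union, although each task is too small to be learned. A nonlinear system supplies such tasks by itself, since it is nearly linear over a short window and its Jacobian changes as the state moves. Their theorem does not apply directly. Our random matrices may average to zero, and the data of one task determine the parameter of the next. We handle the first difficulty by multiplying the statistics of consecutive tasks, and the second by an exact integration by parts that keeps the endpoint of a task fixed.

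Several ingredients have earlier sources.

- Products of two replicates are used in meta learning in [12, 13].
- Short-time statistics are used for random walks and Glauber dynamics in [14, 15, 16, 17]. Those arguments rely on coordinates being updated one at a time.
- Antisymmetric cross-statistics are used to detect coupling in neuroscience [18] and physics [19].
- The role of the curl of $b$ in the bridges of a diffusion, and the associated integration by parts, are due to Clark [20] and Rœlly and Thieullen [21]. We derive the version we need by the method of Bismut [22].

We make four contributions. Firstly, we give an estimator whose sufficient time is $O(\varepsilon^{-4-6/\alpha}\log N)$, with an exponent independent of the dimension and the degree. Secondly, we prove that this time is minimax optimal up to a constant. Thirdly, we obtain the same optimal rate for the full directed network when known noise is injected. Fourthly, we show that under passive observation, directions and exactly reciprocal edges can be exponentially harder to learn than the support union.

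## 2 Preliminaries

Table 1 lists our notation.

*Table 1. Notation.*

| Notation | Description |
|---|---|
| $\lvert v\rvert$, $\lVert A\rVert$ | Euclidean norm and operator norm |
| $\lVert Y\rVert_{L^q}$ | $(\mathbb E\lvert Y\rvert^q)^{1/q}$ |
| $\nabla b$ | Jacobian matrix, with $(i,j)$ entry $\partial_jb_i$ |
| $\nabla b_i$, $\partial_ib$ | Row $i$ and column $i$ of the Jacobian |
| $e_i$ | Standard basis vector |
| $\mathbb E_x$ | Expectation for the diffusion started at $x$ |
| $C$, $c$ | Positive absolute constants that may change between occurrences |

### 2.1 Diffusions and Their Support Union

**Definition 1.** Let $b:\mathbb R^p\to\mathbb R^p$ be continuously differentiable and Lipschitz. Let $W$ be a standard Brownian motion in $\mathbb R^p$, independent of an arbitrary initial state $X_0$. The diffusion with drift $b$ is the solution of
$$dX_t=b(X_t)\,dt+dW_t. \tag{1}$$
Its dependency graph has an edge $j\to i$ if $\partial_jb_i\not\equiv0$. Coordinates $1,\dots,N$ are observed, where $2\le N\le p$, and the others are hidden.

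**Definition 2.** For observed $i\ne j$, the curl and its strength along the trajectory are
$$\omega_{ij}:=\partial_ib_j-\partial_jb_i,\qquad \rho_{ij}:=\Big(\frac1T\int_0^T\omega_{ij}(X_t)^2\,dt\Big)^{1/2}.$$
The support union is $S:=\{\{i,j\}:\omega_{ij}\not\equiv0\}$, and its strong part is $S_\varepsilon:=\{\{i,j\}:\rho_{ij}\ge\varepsilon\}$.

Every pair in $S$ is joined by an edge, so common causes and indirect paths do not contribute to $S$. An adjacent pair lies outside $S$ only if its interaction is exactly reciprocal, meaning $\partial_ib_j\equiv\partial_jb_i$, as in a gradient system. If the graph has no two-cycles, then $S$ is its skeleton on the observed coordinates, and $\rho_{ij}$ is the root mean square of the one nonzero partial derivative.

### 2.2 Problem Setting

The learner sees the observed coordinates on $[0,T]$ and must output $\hat S$ with
$$S_\varepsilon\subseteq\hat S\subseteq S. \tag{2}$$
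When all pairs in $S$ have strength at least $\varepsilon$, this is exact recovery. Strength is measured along the trajectory because the data say nothing about unvisited regions. Our method uses only samples on a time grid, while our lower bounds allow continuous observation.

## 3 The Improper Estimation Method

Fix a sampling step $\Delta$ and let $T=6K\Delta$ for an integer $K$. Task $k\in\{1,\dots,2K\}$ is the window $[3(k-1)\Delta,3k\Delta]$. From the three consecutive increments $I_1,I_2,I_3\in\mathbb R^N$ of the observed process in this window, form
$$\xi^{(k)}:=\frac{I_1-2I_2+I_3}{\sqrt{6\Delta}},\qquad \eta^{(k)}:=\frac{I_1-I_3}{\sqrt{2\Delta}}.$$

As motivation, suppose $b$ is affine during the window. Given the starting point, $(\xi^{(k)},\eta^{(k)})$ is then Gaussian with precision matrix
$$I-\frac{\Delta}{\sqrt{12}}\begin{pmatrix}0&\omega\\ \omega^{\mathsf T}&0\end{pmatrix}+O(\Delta^2).$$
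Each task thus provides one sample from a model whose precision matrix depends on the current state and is, to first order, supported on $S$.

Since $\omega_{ij}$ may change sign along the path, we pool products of neighboring tasks. With $\varphi(z):=2ze^{-z^2/2}$, define for $i<j$
$$U^{(k)}_{ij}:=\varphi(\xi^{(k)}_i)\,\varphi(\eta^{(k)}_j),\qquad \hat\rho_{ij}^{\,2}:=\max\Big\{0,\ \frac{48}{K\Delta^2}\sum_{k=1}^KU^{(2k-1)}_{ij}U^{(2k)}_{ij}\Big\}. \tag{3}$$
We output $\hat S:=\{\{i,j\}:\hat\rho_{ij}>\varepsilon/2\}$. The estimate is improper in the sense of [1]: one matrix summarizes all the tasks and is the parameter of none of them.

## 4 Theoretical Results

### 4.1 Assumptions

In time $t$ the state moves a Euclidean distance of about $\sqrt{pt}$. To obtain bounds free of $p$, we measure smoothness in seminorms of trace at most one.

**Assumption 1.** There are $\alpha\in(0,1]$ and $L\ge1$ with the following properties. The Jacobian satisfies $\|\nabla b(x)\|\le L$ for all $x$. For each $i\le N$ there is a positive semidefinite $Q_i$ with $\operatorname{tr}Q_i\le1$ such that, with $\|v\|_i:=(v^{\mathsf T}Q_iv)^{1/2}$, for all $x,v$:

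(i) $|b_i(x+v)-b_i(x)|\le L\|v\|_i$;

(ii) $|b_i(x+v)-b_i(x)-\nabla b_i(x)\cdot v|\le L\|v\|_i^{1+\alpha}$;

(iii) $|\partial_ib(x+v)-\partial_ib(x)|\le L\|v\|_i^\alpha$.

The learner does not know the matrices $Q_i$. Section 5 verifies the assumption for both sparse and dense systems. Our bounds also involve the mean square speed of the realized path,
$$B_T^2:=\max_{i\le N}\frac1T\int_0^T\|b(X_t)\|_i^2\,dt.$$

### 4.2 Main Theorems

Complete proofs are in the appendices.

#### 4.2.1 SUPPORT UNION RECOVERY

Our first theorem bounds the error of (3) for all pairs at once.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ such that the following holds under Assumption 1. Let $\delta\in(0,1)$, $\Delta\le L^{-2}$ and $T\Delta^3\ge6\log(N/\delta)$. With probability at least $1-\delta$,*
$$\max_{i<j}|\hat\rho_{ij}-\rho_{ij}|\le C_0\Big[L\Delta^{\alpha/2}+LB_T\sqrt\Delta+\Big(\frac{\log(N/\delta)}{T\Delta^3}\Big)^{1/4}\Big].$$

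*Proof sketch for Theorem 1.* The statistic $U_{ij}$ has size of order one and mean close to $\Delta\omega_{ij}/\sqrt{48}$. Even weak dependence between consecutive tasks could therefore overwhelm the signal in their product. The next task depends on the present one only through its endpoint. We perturb the path inside a window without moving that endpoint, and deduce that $U_{ij}$ is almost uncorrelated with every function of it. Martingale inequalities then control the pooled sum. ∎

Choosing $\Delta$ gives the recovery guarantee.

**Theorem 2.** *Under Assumption 1, let $\varepsilon\in(0,1]$, $\delta\in(0,1)$, $B\ge1$, and*
$$\Delta=\min\Big\{\Big(\frac{\varepsilon}{12C_0L}\Big)^{2/\alpha},\Big(\frac{\varepsilon}{12C_0LB}\Big)^2\Big\},\qquad T\ge\frac{(12C_0)^4\log(N/\delta)}{\varepsilon^4\Delta^3}.$$
*Then (2) holds with probability at least $1-\delta-\mathbb P[B_T>B]$.*

For fixed $\alpha$, $B$ and $\delta$, a sufficient time is thus a constant multiple of
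$$T^*:=\varepsilon^{-4}(L/\varepsilon)^{6/\alpha}\log N.$$
The next theorem shows that this time is necessary, even for very simple graphs.

**Theorem 3.** *There are an absolute constant $\varepsilon_0>0$ and a constant $c_\alpha>0$ with the following property. Let $L\ge1$, $\varepsilon\le\varepsilon_0$, $p=N\ge32$ and $1\le T\le c_\alpha T^*$. Let $X_0$ be uniform on $[0,1]^N$. There is a family of drifts satisfying Assumption 1, with $|b|\le1$ and $B_T\le1$, such that:*

*(i) each member has an acyclic graph with three edges and satisfies $\mathbb P[S_\varepsilon=S]\ge0.99$;*

*(ii) every estimator based on $(X_t)_{t\le T}$ has $\mathbb P[\hat S\ne S]\ge1/2$ for some member.*

*If $\log N\le1/\varepsilon$, the same holds for a family of periodic drifts with thirteen edges, for which $X$ modulo $1$ is stationary and ergodic.*

*Proof sketch for Theorem 3.* One unknown coordinate is driven by a sum of small bumps with random signs, as in the lower bounds of nonparametric testing [23]. The bumps have width $r\asymp(\varepsilon/L)^{1/\alpha}$ and height of order $\varepsilon r$. The path spends a time of order $r^2$ in each bump that it meets. The divergence from zero drift is then $O(\varepsilon^4r^6T)$, and Fano's inequality applies. ∎

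By Theorems 2 and 3, the minimax observation time is $\Theta(T^*)$, jointly in $\varepsilon$, $L$ and $N$. For a Lipschitz Jacobian and fixed $L$, it is $\Theta(\varepsilon^{-10}\log N)$.

#### 4.2.2 RECOVERY OF THE DIRECTED NETWORK

Suppose the learner can add a known, independent standard Brownian motion $W'$ in $\mathbb R^N$ to the observed coordinates. With $\iota:\mathbb R^N\to\mathbb R^p$ the natural inclusion, the system becomes
$$dX_t=b(X_t)\,dt+dW_t+\iota\,dW'_t. \tag{4}$$
Define the directed strength by $\rho_{j\to i}^2:=T^{-1}\int_0^T\partial_jb_i(X_t)^2\,dt$.

**Theorem 4.** *Under Assumption 1 and model (4), apply (3) to the $2N$ signals $X^i-W'^i$ and $W'^j$, using the parameters of Theorem 2 with $(2L,2N)$ in place of $(L,N)$. Report $j\to i$ when the pair $\{X^i-W'^i,\,W'^j\}$ is selected. With probability at least $1-\delta-\mathbb P[B_T>B]$, every edge between observed coordinates with $\rho_{j\to i}\ge\varepsilon$ is reported, and no non-edge is reported. The lower bound of Theorem 3 also holds in model (4).*

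This covers reciprocal edges and self-loops. Our last theorem shows that the input cannot simply be dropped.

**Theorem 5.** *Let $p=N$ be sufficiently large and $T\le c\sqrt N$. Consider stationary systems (1) with $b(x)=\mathbf Ax$, $\|\mathbf A\|\le C$ and $\|e^{t\mathbf A}\|\le Ce^{-ct}$. In each of the following problems, every test based on $(X_t)_{t\le T}$ errs with probability at least $0.45$ on some such system:*

*(i) $(\mathbf A_{12},\mathbf A_{21})=(\frac14,0)$ against $(0,-\frac14)$;*

*(ii) $(\mathbf A_{12},\mathbf A_{21})=(\frac14,\frac14)$ against $(0,0)$.*

*Proof sketch for Theorem 5.* A confounder can exactly compensate a symmetric change of the drift matrix. Ambiguities of this kind are familiar in linear network identification [24]. We spread the confounder over the other coordinates with random signs, which makes it undetectable until time of order $\sqrt N$. ∎

For the same systems, $T\in O(\log N)$ suffices for (2) at any fixed $\varepsilon$, as Section 5 shows.

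### 4.3 Computational Complexity

The summand in (3) is the product of $\varphi(\xi_i^{(2k-1)})\varphi(\xi_i^{(2k)})$ and $\varphi(\eta_j^{(2k-1)})\varphi(\eta_j^{(2k)})$. All the sums therefore come from one matrix product, at a cost of $O(N^2K)$ operations. There is no search over neighborhoods.

## 5 Examples

**Networks of degree $d$.** Suppose each $b_i$ depends on at most $d$ coordinates, and each coordinate enters at most $d$ of the $b_i$. Suppose also that $|b_i|\le1$, and that all first partial derivatives are bounded by $1$ and $\alpha$-Hölder with constant $1$. Let $Q_i$ be $1/(2d^2)$ times the projection onto the parents of $i$ and the parents of its children. Then Assumption 1 holds with $L=2d^{5/2}$, and $B_T\le1$. The sufficient time is polynomial in $d$.

**Dense linear systems.** Let $b(x)=\mathbf Ax$, with rows $a_i$ and $\|\mathbf A\|\le L$. Assumption 1 holds with $Q_i=a_ia_i^{\mathsf T}/L^2$. For the systems of Theorem 5, $a_i\cdot b(X_t)$ is a centered Gaussian process with covariance function bounded by $Ce^{-c|t|}$. Its covariance operator on $L^2[0,T]$ thus has norm $O(1)$. Gaussian concentration and a union bound give $B_T\le C$ with probability at least $1-\delta$ once $T\ge\log(N/\delta)$.

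**Dense recurrent networks.** Let $b_i(x)=-x_i+\sigma(a_i\cdot x)$, with $|\sigma'|,|\sigma''|\le1$ and $\|\mathbf A\|\le1$. Assumption 1 holds with $\alpha=1$, $L=3$ and
$$Q_i=\tfrac13\Big(e_ie_i^{\mathsf T}+a_ia_i^{\mathsf T}+\sum_k\mathbf A_{ki}^2\,a_ka_k^{\mathsf T}\Big).$$

## 6 Conclusion

One nonlinear trajectory can be treated as many small, nearly Gaussian tasks. Pooling them recovers the support union in the minimax time $\Theta(\varepsilon^{-4}(L/\varepsilon)^{6/\alpha}\log N)$, without sparsity or mixing. With injected noise, the same holds for the directed network. Our results assume independent unit noises, a small sampling step and $\alpha\le1$. We have not determined the optimal exponent for smoother drifts.

# Appendices

## A Proof of Theorem 1

### A.1 Preliminaries

Fix $i<j$, drop the subscript $ij$, and let $h=3\Delta$. Since $L\ge1$ and $\Delta\le L^{-2}$,
$$L\Delta\le\sqrt\Delta\le\Delta^{\alpha/2}\le1. \tag{5}$$

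Let $g_1,g_2$ be the continuous piecewise linear functions on $[0,h]$ that vanish at $0$ and have slopes $(1,-2,1)/\sqrt{6\Delta}$ and $(1,0,-1)/\sqrt{2\Delta}$ on the three subintervals. For $a=1,2$,
$$g_a(h)=0,\qquad |g_a|\le\sqrt\Delta,\qquad \int\dot g_a^2\,dt=1,\qquad \gamma:=\int g_1\dot g_2\,dt=\frac{\Delta}{\sqrt{12}}.$$
Integrals without limits are over $[0,h]$. For the first task, write $\xi=\int\dot g_1\,dX^i$, $\eta=\int\dot g_2\,dX^j$ and $U=\varphi(\xi)\varphi(\eta)$. Put $\mu=\gamma/2$, so that $\mu^2=\Delta^2/48$.

Let $V^{(k)}$ be the integral of $\|b(X_t)\|_i^2+\|b(X_t)\|_j^2$ over task $k$, and define
$$\beta^{(k)}=\min\{\Delta^{-2},\,L^2\Delta^2V^{(k)}\},$$
$$\tau(x)^2=L^2\Delta^{2+\alpha}+\mathbb E_x\beta^{(1)},\qquad \bar\tau(x)^2=\tau(x)^2+\mathbb E_x\beta^{(2)}.$$
By (5), $\Delta^2\le L^2\Delta^2\le\tau(x)$.

For the diffusion started at $x$, define the Gaussian variables
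$$G_1=\int\dot g_1\,dW^i,\quad G_2=\int\dot g_2\,dW^j,\quad J_1=\int g_1\nabla b_i(x)\cdot dW,\quad J_2=\int g_2\nabla b_j(x)\cdot dW,$$
and the remainders $r_1=\xi-G_1+J_1$ and $r_2=\eta-G_2+J_2$.

**Lemma 1.** *For every $x$, $t\in[0,h]$, $l\in\{i,j\}$ and $a\in\{1,2\}$,*
$$\Delta\,\|\partial_lb(X_t)-\partial_lb(x)\|_{L^2}\le C\tau(x),\qquad \mathbb E_x\min\{r_a^2,\Delta^{-2}\}\le C\tau(x)^2.$$

The proof is in Appendix F.

**Lemma 2.** *For every $x$ and every bounded measurable $f:\mathbb R^p\to\mathbb R$,*
$$|\mathbb E_xU-\mu\omega(x)|\le C\tau(x),\qquad |\mathbb E_x[Uf(X_h)]|\le C\big(\Delta|\omega(x)|+\tau(x)\big)\|f(X_h)\|_{L^2}.$$

The proof is in Appendix G.

### A.2 Step 1: Two Consecutive Tasks

The Markov property gives $\|\tau(X_h)\|_{L^2}\le\bar\tau(x)$. Applying Lemma 1 in each of the first two windows, we get
$$\Delta\,\|\omega(X_t)-\omega(x)\|_{L^2}\le C\bar\tau(x),\qquad 0\le t\le2h. \tag{6}$$
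Let $f(y)=\mathbb E_yU-\mu\omega(x)$, which is bounded. By (6) and the first part of Lemma 2, $\|f(X_h)\|_{L^2}\le C\bar\tau(x)$. By the Markov property,
$$\mathbb E_x[U^{(1)}U^{(2)}]=\mu\omega(x)\,\mathbb E_xU+\mathbb E_x[Uf(X_h)].$$
Both parts of Lemma 2 now give
$$\big|\mathbb E_x[U^{(1)}U^{(2)}]-\mu^2\omega(x)^2\big|\le C\big(\Delta|\omega(x)|\,\bar\tau(x)+\bar\tau(x)^2\big). \tag{7}$$

### A.3 Step 2: Pooling

Let $t_k=2(k-1)h$, and let $\mathbb E_k$ be the conditional expectation given the path up to $t_k$. Define
$$\ell=\log\frac N\delta,\quad \nu=\Big(\frac{\ell}{K\Delta^4}\Big)^{1/4},\quad \bar\rho^2=\frac1K\sum_{k=1}^K\omega(X_{t_k})^2,\quad \mathcal R^2=\frac1{K\Delta^2}\sum_{k=1}^K\bar\tau(X_{t_k})^2.$$
The hypothesis on $T$ says that $\nu\le1$.

Suppose $Y_k\in[0,y]$ is determined by the path up to $t_{k+1}$. Each of the inequalities
$$\sum_kY_k\le2\sum_k\mathbb E_kY_k+yu,\qquad \sum_k\mathbb E_kY_k\le2\sum_kY_k+2yu \tag{8}$$
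fails with probability at most $e^{-u}$. Indeed, $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$, so both follow from Markov's inequality for an exponential supermartingale. Take $u=\log(2N^2/\delta)\le3\ell$.

Apply the second inequality to $Y_k=\beta^{(2k-1)}+\beta^{(2k)}\le2\Delta^{-2}$. The sum of these variables is at most $2L^2\Delta^2TB_T^2$. Hence
$$\mathcal R^2\le L^2\Delta^\alpha+24L^2\Delta B_T^2+C\nu^4. \tag{9}$$

Apply the first inequality to
$$Y_k=\frac{\Delta^2}{2h}\int_{t_k}^{t_{k+1}}\big(\omega(X_t)-\omega(X_{t_k})\big)^2dt\le16L^2\Delta^2\le16.$$
By (6), $\mathbb E_kY_k\le C\bar\tau(X_{t_k})^2$. The triangle inequality in $L^2[0,T]$ gives
$$|\rho-\bar\rho|\le\Big(\frac1{K\Delta^2}\sum_kY_k\Big)^{1/2}\le C(\mathcal R+\nu^2). \tag{10}$$

Finally, the products $U^{(2k-1)}U^{(2k)}$ are bounded. By the Azuma–Hoeffding inequality, their average is within $C\sqrt{\ell/K}$ of the average of their conditional means, except with probability $2e^{-u}$. Divide by $\mu^2$, and use (7) and Cauchy–Schwarz. Taking the positive part in (3) cannot increase the distance to $\bar\rho^2$, so
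$$|\hat\rho^2-\bar\rho^2|\le C(\bar\rho\,\mathcal R+\mathcal R^2+\nu^2). \tag{11}$$

### A.4 Step 3: Conclusion

For nonnegative numbers, $|a^2-a'^2|\le a'v+w^2$ implies $|a-a'|\le v+w$, because $a+a'\ge\max\{a',|a-a'|\}$. Thus (10) and (11) give $|\hat\rho-\rho|\le C(\mathcal R+\nu)$. Substituting (9) and $\nu^4=6\ell/(T\Delta^3)\le1$ gives the stated bound for this pair.

The failure probability is at most $4e^{-u}$ per pair, and there are fewer than $N^2/2$ pairs. The total is at most $\delta$. ∎

## B Proof of Theorem 2

The chosen $\Delta$ and $T$ satisfy the hypotheses of Theorem 1. If $B_T\le B$, each of the three terms in its bound is at most $\varepsilon/12$. A pair in $S_\varepsilon$ then has $\hat\rho_{ij}\ge3\varepsilon/4$. A pair outside $S$ has $\rho_{ij}=0$, and hence $\hat\rho_{ij}\le\varepsilon/4$. ∎

## C Proof of Theorem 3

### C.1 Step 1: The Family

Let $d=3$ for the first statement and $d=13$ for the periodic statement. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$ and symmetric in its arguments, with $|\psi|,|\nabla\psi|,\|\nabla^2\psi\|\le1$. Put
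$$\kappa^2=\int_{[0,1]^d}(\partial_1\psi)^2>0,\qquad m=\Big\lfloor\Big(\frac{\kappa L}{4d\varepsilon}\Big)^{1/\alpha}\Big\rfloor,\qquad r=\frac1m,\qquad a=\frac{2\varepsilon r}\kappa.$$
For small $\varepsilon_0$ we have $m\ge1$, $a\le1$ and
$$r\le2\Big(\frac{4d\varepsilon}{\kappa L}\Big)^{1/\alpha}\le C\varepsilon. \tag{12}$$
Define
$$F(z)=a\sum_{n\in\mathbb Z^d}\sigma_n\,\psi(z/r-n).$$
In the first case, the $\sigma_n$ are independent uniform signs. In the periodic case, there is one independent uniform sign for each residue class of $n$ modulo $m$.

Choose $i^*$ uniformly from $\{d+1,\dots,N\}$, and let $b(x)=F(x_1,\dots,x_d)\,e_{i^*}$. The edges are $1\to i^*,\dots,d\to i^*$, so $S$ determines $i^*$. The process $Z=(X^1,\dots,X^d)$ is a Brownian motion. In the periodic case, $X$ modulo $1$ is an elliptic diffusion on the torus with divergence-free drift. It is therefore ergodic, and its stationary law is uniform.

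We have $|\nabla F|\le2\varepsilon/\kappa\le L/(2d)$ and
$$|\nabla F(z)-\nabla F(z')|\le\frac{2\varepsilon}\kappa\min\Big\{2,\frac{|z-z'|}r\Big\}\le\frac Ld\,|z-z'|^\alpha.$$
Assumption 1 therefore holds with every $Q_i$ equal to $1/d$ times the projection onto the first $d$ coordinates. Also $|b|\le1$ and $B_T=0$.

### C.2 Step 2: All Edges Are Strong

For $j\le d$,
$$\omega_{ji^*}(X_t)^2=(2\varepsilon/\kappa)^2\,(\partial_j\psi)^2(Z_t/r\bmod1).$$
The process $Z_t/r\bmod1$ is a stationary Brownian motion on the torus, with spectral gap $2\pi^2/r^2$. Hence $\rho_{ji^*}^2$ has mean $4\varepsilon^2$ and variance at most $C\varepsilon^4r^2/T$. By Chebyshev's inequality, (12) and $T\ge1$, we get $\mathbb P[S_\varepsilon\ne S]\le C\varepsilon^2\le0.01$ for small $\varepsilon_0$.

### C.3 Step 3: The Information Bound

Let $P_0$ be the law of the path under zero drift. Let $P_{i^*}$ be its law given $i^*$, averaged over the signs. For each independent sign $\sigma_n$, let $\psi_n$ be the sum of the bumps that it multiplies, and put $T_n=\int_0^T\psi_n(Z_t)^2dt$. Only finitely many $T_n$ are nonzero.

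The functions $\psi_n$ have disjoint supports. Under $P_0$ and given $Z$, the variables $\Xi_n=\int_0^T\psi_n(Z_t)\,dX^{i^*}_t$ are therefore independent $\mathcal N(0,T_n)$. Girsanov's theorem gives
$$\Lambda:=\frac{dP_{i^*}}{dP_0}=\prod_n\cosh(a\Xi_n)\,e^{-a^2T_n/2},\qquad \mathbb E_{P_0}[\Lambda^2\mid Z]=\prod_n\cosh(a^2T_n).$$
The law of $Z$ is the same under both measures. Jensen's inequality, applied conditionally on $Z$, yields
$$\mathrm{KL}(P_{i^*}\|P_0)\le\mathbb E\sum_n\log\cosh(a^2T_n)\le\frac{a^4}2\,\mathbb E\sum_nT_n^2.$$

In the first case, $\sum_nT_n^2$ is at most the measure of the set of $(s,t)\in[0,T]^2$ for which every coordinate of $Z_t-Z_s$ is at most $r$ in absolute value. Therefore
$$\mathbb E\sum_nT_n^2\le2T\int_0^\infty\min\{1,r/\sqrt u\}^3\,du=6Tr^2.$$

In the periodic case, distances are taken modulo $1$. The wrapped $\mathcal N(0,u)$ density is at most $1+(2\pi u)^{-1/2}$, so the same argument gives the bound $C(Tr^2+T^2r^{13})$. By (12), we can choose $c_\alpha$ so that $T\varepsilon^4r^6\le c'\log N$, for any prescribed absolute constant $c'\le1$. If $\log N\le1/\varepsilon$, then $Tr^{11}\le(r/\varepsilon)^5\le C$, and the bound is again $CTr^2$.

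In both cases, for small enough $c'$,
$$\mathrm{KL}(P_{i^*}\|P_0)\le C\varepsilon^4r^6T\le\tfrac18\log N.$$
This also bounds the mutual information between $i^*$ and the path. Since $N\ge32$, Fano's inequality gives an average error of at least
$$1-\frac{\frac18\log N+\log2}{\log(N-d)}\ge\frac12.$$
Some member of the family has at least this error. ∎

## D Proof of Theorem 4

Let $Y=X-\iota W'$ and $\Pi(y,w)=y+\iota w$. The pair $(Y,W')$ solves (1) in dimension $p+N$, with drift $\tilde b(y,w)=(b(\Pi(y,w)),0)$ and noise $(W,W')$.

Assign the matrix $\Pi^{\mathsf T}Q_i\Pi/2$ to both coordinates $y_i$ and $w_i$. Since $\|\Pi\|\le\sqrt2$, its trace is at most $1$, and Assumption 1 holds for $\tilde b$ with constant $2L$. The speed of the new system is at most $B_T$. The curl of the pair $(w_j,y_i)$ is $\partial_jb_i(\Pi(y,w))$, because $w_j$ has no drift. Theorem 2 now gives the upper bound.

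For the lower bound, use the family of Appendix C. The process $Z$ is now a Brownian motion of variance $2t$, which changes only the constants. In Step 3, condition on $W'$ as well as $Z$, and replace $X^{i^*}$ by $X^{i^*}-W'^{\,i^*}$. The likelihood ratio has the same form, and the rest of the proof is unchanged. ∎

## E Proof of Theorem 5

### E.1 Step 1: Two Systems with the Same Marginal Law

Let $s=0$ in problem (i) and $s=1/4$ in problem (ii). Put
$$A=\begin{pmatrix}-1&1/4\\ s&-1\end{pmatrix},\qquad \Sigma=\begin{pmatrix}1&1/4\\ 1/4&1\end{pmatrix},\qquad \Gamma=\Sigma^2-\Sigma A-A^{\mathsf T}\Sigma.$$
Both $A$ and $A-\Sigma$ are stable, and their off-diagonal entries are those of the two hypotheses. Since $\|A+I\|\le1/4$ and $\frac34I\preceq\Sigma\preceq\frac54I$, we have $\Gamma\succeq(\frac9{16}+\frac32-\frac58)I\succ0$.

With independent planar Brownian motions $W$ and $\widetilde W$, consider the stationary solution of
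$$dY=\big((A-\Sigma)Y+H\big)dt+dW,\qquad dH=\Sigma A\Sigma^{-1}H\,dt+\Gamma^{1/2}d\widetilde W. \tag{13}$$
For $D=H-\Sigma Y$ this reads
$$dY=(AY+D)\,dt+dW,\qquad dD=\Sigma(A-\Sigma)\Sigma^{-1}D\,dt+\Gamma^{1/2}d\widetilde W-\Sigma\,dW.$$

Let $\Theta$ solve $A\Theta+\Theta A^{\mathsf T}+I=0$. Substitution in the Lyapunov equation shows that $\operatorname{Cov}(Y_0)=\Theta$, $\operatorname{Cov}(D_0)=\Sigma$ and $\operatorname{Cov}(D_0,Y_0)=0$. It follows that $\mathbb E[D_tY_0^{\mathsf T}]=0$ and $\mathbb E[Y_tY_0^{\mathsf T}]=e^{tA}\Theta$ for $t\ge0$. Thus $Y$ has the law of the stationary solution of $dY=AY\,dt+dW$.

### E.2 Step 2: Hiding the Confounder

Let $m=\lfloor(N-2)/2\rfloor$. The first two coordinates of the system are $Y$. The next $2m$ are independent stationary copies $Z^{(1)},\dots,Z^{(m)}$ of $\Gamma^{-1/2}H$, which have unit noise. If $N$ is odd, add one independent Ornstein–Uhlenbeck coordinate.

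Under $P_0$, the process $Y$ has drift $AY$ and is independent of $Z$. Under $P_w$, for $w\in\{\pm m^{-1/2}\}^m$, it follows (13) with $H=H^w:=\Gamma^{1/2}\sum_kw_kZ^{(k)}$. After an orthogonal change of the $Z$ coordinates, each drift matrix is block diagonal, with blocks from a fixed finite set of stable matrices. This gives the required bounds on $\mathbf A$.

The components of $Z$ orthogonal to $w$ are independent of $(Y,H^w)$ under both $P_0$ and $P_w$. By Step 1, $dP_w/dP_0$ is then the density of the joint law of $(Y,H^w)$ with respect to the product of its marginals. By Girsanov's theorem, their mutual information is
$$\mathrm{KL}(P_w\|P_0)=\mathcal I_0+\frac12\int_0^T\mathbb E|D_t|^2dt=\mathcal I_0+T.$$
Here $\mathcal I_0$ is the mutual information of $Y_0$ and $H_0$, a finite constant.

### E.3 Step 3: The Second Moment

Restrict the paths to a finite grid. Let $\Lambda_w$ be the restricted likelihood ratio, and let $\lambda_k$ be the canonical correlations between $Y$ and $H^w$ under $P_w$. By data processing,
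$$-\tfrac12\sum_k\log(1-\lambda_k^2)\le\mathcal I_0+T.$$
Let $q=w\cdot w'$ and $\theta=2(\mathcal I_0+T)$. The cross-covariance of $H^w$ and $H^{w'}$ is $q$ times the covariance of $H^w$. Mehler's formula and the convexity of $z\mapsto-\log(1-z)$ give
$$\mathbb E_{P_0}[\Lambda_w\Lambda_{w'}]=\prod_k(1-q\lambda_k^2)^{-1}\le e^{\theta|q|}.$$

For independent uniform $w,w'$, we have $\mathbb Eq^2=1/m$ and $\mathbb Ee^{2\theta|q|}\le2e^{2\theta^2/m}$. The $\chi^2$-divergence of the mixture $\mathbb E_wP_w$ from $P_0$ on the grid is therefore at most
$$\mathbb E\big[\theta|q|e^{\theta|q|}\big]\le\theta\sqrt{2/m}\;e^{\theta^2/m}.$$
This is at most $0.04$ when $\theta\le0.02\sqrt m$, which holds for large $N$ and $T\le c\sqrt N$.

The total variation distance is then at most $0.1$ on every grid. Nested dyadic grids generate the $\sigma$-field of continuous paths, so the same bound holds for the whole path. The two error probabilities of any test sum to at least $0.9$. ∎

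## F Proof of Lemma 1

Write $V=V^{(1)}$, $\beta=\beta^{(1)}$ and $R_l=\int\|b(X_t)\|_l\,dt$. For $t\le h$,
$$\|X_t-x-W_t\|_l\le R_l,\qquad R_l^2\le3\Delta V,\qquad \mathbb E\|W_t\|_l^4\le3t^2.$$
The last bound uses $\operatorname{tr}Q_l\le1$.

By Assumption 1(iii) and $\|\nabla b\|\le L$,
$$|\partial_lb(X_t)-\partial_lb(x)|\le L\|W_t\|_l^\alpha+L\min\{2,R_l^\alpha\}.$$
The first term has $L^2$ norm at most $CL\Delta^{\alpha/2}$. For the second, $R_l^{2\alpha}\le\Delta^\alpha+\Delta^{\alpha-1}R_l^2\le\Delta^\alpha+3V$. Together with (5), this gives
$$L^2\Delta^2\min\{4,R_l^{2\alpha}\}\le L^2\Delta^{2+\alpha}+4\beta.$$
Taking expectations proves the first claim.

Since $g_1$ vanishes at both ends of the window,
$$r_1=\int\dot g_1\,\big(b_i(X_t)-b_i(x)-\nabla b_i(x)\cdot W_t\big)\,dt.$$
Apply Assumption 1(i) between $X_t$ and $x+W_t$, and Assumption 1(ii) between $x+W_t$ and $x$. Since $\int|\dot g_1|\,dt\le\sqrt h$,
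$$|r_1|\le3L\Delta\sqrt V+L\int|\dot g_1|\,\|W_t\|_i^{1+\alpha}\,dt.$$
The last term has $L^2$ norm at most $CL\Delta^{1+\alpha/2}$. Hence
$$\mathbb E_x\min\{r_1^2,\Delta^{-2}\}\le18\,\mathbb E_x\beta+CL^2\Delta^{2+\alpha}.$$
The same argument applies to $r_2$. ∎

## G Proof of Lemma 2

We use the following integration by parts. Fix a coordinate $l$ and $g\in\{g_1,g_2\}$. For $|\theta|\le1$, define
$$X^\theta_t=X_t+\theta g(t)e_l,\qquad u^\theta_t=\theta\dot g(t)e_l-b(X_t^\theta)+b(X_t),\qquad W_t^\theta=W_t+\int_0^tu_s^\theta\,ds.$$

**Lemma 3.** *Let $\Phi=\Phi(X,W)$ be a square integrable functional of the paths on $[0,h]$. Suppose $\theta\mapsto\Phi(X^\theta,W^\theta)$ is differentiable in $L^2$ at $0$, with derivative $\mathcal D\Phi$. Then*
$$\mathbb E_x[\mathcal D\Phi]=\mathbb E_x\Big[\Phi\,\Big(\int\dot g\,dW^l-\int g\,\partial_lb(X_t)\cdot dW\Big)\Big].$$

The proof is in Appendix H. Since $X^\theta_h=X_h$, the factor $f(X_h)$ is unchanged by the perturbation, and $f$ needs no smoothness.

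Write $f=f(X_h)$ and $\tau=\tau(x)$. Let $\chi(z)=e^{-z^2/2}$, so that $\varphi(z)=z\chi(z)-\chi'(z)$. Put
$$M_1=\int g_1\,\partial_ib(X_t)\cdot dW,\qquad M_2=\int g_2\,\partial_jb(X_t)\cdot dW.$$

### G.1 Step 1: An Exact Identity

Apply Lemma 3 with $(l,g)=(i,g_1)$ and $\Phi=\chi(\xi)\varphi(\eta)f$. The perturbation sends $\xi$ to $\xi+\theta$ and leaves $\eta$ unchanged. Thus $\mathbb E_x[\chi'(\xi)\varphi(\eta)f]=\mathbb E_x[\Phi\,(G_1-M_1)]$, which rearranges to
$$\mathbb E_x[Uf]=\mathbb E_x\big[\chi(\xi)\varphi(\eta)\,(\xi-G_1+M_1)\,f\big]. \tag{14}$$

### G.2 Step 2: Freezing the Jacobian

We have $\xi-G_1+M_1=\Psi+r_1+r_3$, where
$$\Psi=\int g_1\big(\partial_ib(x)-\nabla b_i(x)\big)\cdot dW,\qquad r_3=\int g_1\big(\partial_ib(X_t)-\partial_ib(x)\big)\cdot dW.$$
The variables $\Psi,J_1,J_2$ are centered Gaussians with standard deviation at most $CL\Delta$. By the Itô isometry and Lemma 1, $\|r_3\|_{L^2}\le C\tau$.

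Let $\Upsilon=1+|G_1-J_1|$. Since $\chi\le1$ and $|z|\chi(z)\le1$, we have $\chi(\xi)|r_1|\le\min\{|r_1|,\Upsilon\}$. Splitting according to whether $\Upsilon\le\Delta^{-1}$,
$$\mathbb E_x[\chi(\xi)^2r_1^2]\le\mathbb E_x\min\{r_1^2,\Delta^{-2}\}+\Delta^4\,\mathbb E_x\Upsilon^6\le C\tau^2.$$

The functions $\chi$ and $\varphi$ are bounded and Lipschitz, so
$$|\chi(\xi)\varphi(\eta)-\chi(G_1)\varphi(G_2)|\le C\sum_{a=1}^2\big(|J_a|+\min\{1,|r_a|\}\big).$$
Multiply this by $|\Psi|$. We have $\|J_a\Psi\|_{L^2}\le CL^2\Delta^2\le C\tau$. Also,
$$\min\{1,|r_a|\}\,|\Psi|\le\min\{1,|r_a|\}+\Psi^2,$$
and the right side has $L^2$ norm at most $C\tau$ by Lemma 1. Applying Cauchy–Schwarz in (14), we obtain
$$\big|\mathbb E_x[Uf]-\mathbb E_x[\chi(G_1)\varphi(G_2)\Psi f]\big|\le C\tau\|f\|_{L^2}. \tag{15}$$

### G.3 Step 3: Removing the Other Coordinates

The $j$th entry of $\partial_ib(x)-\nabla b_i(x)$ is $\omega(x)$. Projecting $\Psi$ onto $G_2$ gives
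$$\Psi=\gamma\omega(x)G_2+\zeta,\qquad \zeta=\int v(t)\cdot dW.$$
Here $v$ is deterministic, with $\int v_j\dot g_2\,dt=0$ and $\int|v|^2dt\le CL^2\Delta^2$.

Apply Lemma 3 with $(l,g)=(j,g_2)$ and $\Phi=\chi(G_1)\chi(G_2)\,\zeta f$. For a deterministic integrand $k$,
$$\mathcal D\int k\cdot dW=\int k\cdot\big(\dot g_2e_j-g_2\,\partial_jb(X_t)\big)\,dt.$$
Since $\int g_2^2|\partial_jb(X_t)|^2dt\le3L^2\Delta^2$, we have pathwise
$$|\mathcal DG_1|\le CL\Delta,\qquad |\mathcal DG_2-1|\le CL\Delta,\qquad |\mathcal D\zeta|\le CL^2\Delta^2.$$
The difference quotients of $\Phi$ are dominated by a constant multiple of $1+|\zeta|$, so $\Phi$ is differentiable in $L^2$. Lemma 3 rearranges to
$$\mathbb E_x[\chi(G_1)\varphi(G_2)\zeta f]=\mathbb E_x[\Phi M_2]+\mathbb E_x\big[\mathcal D\Phi-\chi(G_1)\chi'(G_2)\zeta f\big].$$

We have $\|\zeta\|_{L^4}\le CL\Delta$, and $\|M_2\|_{L^4}\le CL\Delta$ by the Burkholder–Davis–Gundy inequality. Both terms on the right are therefore at most $CL^2\Delta^2\|f\|_{L^2}\le C\tau\|f\|_{L^2}$ in absolute value. Combining this with (15),
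$$\big|\mathbb E_x[Uf]-\gamma\omega(x)\,\mathbb E_x[\chi(G_1)\,G_2\varphi(G_2)\,f]\big|\le C\tau\|f\|_{L^2}.$$

The second claim of the lemma follows because $\chi(z)$ and $z\varphi(z)$ are bounded. For the first claim, take $f=1$. The variables $G_1,G_2$ are independent standard Gaussians, and $\mathbb E\chi(G_1)=\mathbb E[G_2\varphi(G_2)]=1/\sqrt2$. The main term is then $\gamma\omega(x)/2=\mu\omega(x)$. ∎

## H Proof of Lemma 3

By construction, $X^\theta_t=x+\int_0^tb(X^\theta_s)\,ds+W^\theta_t$. The process $u^\theta$ is adapted and satisfies $|u^\theta_t|\le|\theta|\,(|\dot g(t)|+L|g(t)|)$. Let
$$\mathcal E_t^\theta=\exp\Big(-\int_0^tu^\theta_s\cdot dW_s-\frac12\int_0^t|u^\theta_s|^2ds\Big).$$
By Girsanov's theorem, $W^\theta$ is a Brownian motion under the measure with density $\mathcal E^\theta_h$. Since $b$ is Lipschitz, the solution of (1) is a function of its driving noise. Hence
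$$\mathbb E_x\big[\Phi(X^\theta,W^\theta)\,\mathcal E_h^\theta\big]=\mathbb E_x\Phi. \tag{16}$$

As $\theta\to0$, the quotient $u^\theta/\theta$ converges boundedly to $\dot g\,e_l-g\,\partial_lb(X_t)$. Also $\mathcal E^\theta_t\to1$ in $L^2$, uniformly in $t\le h$. From $\mathcal E^\theta_h-1=-\int\mathcal E^\theta_tu^\theta_t\cdot dW$ and the Itô isometry,
$$\frac{\mathcal E^\theta_h-1}\theta\longrightarrow-\int\dot g\,dW^l+\int g\,\partial_lb(X_t)\cdot dW\quad\text{in }L^2.$$
Both factors on the left of (16) are thus differentiable in $L^2$ at $\theta=0$. Differentiating (16) proves the lemma. ∎
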